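# On the Scan Statistic for Empirical Distributions at the Most Favorable Origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We take the Studentized and the standardized increments of a uniform sample on the circle, maximize over one endpoint, and minimize over the other. For a fixed origin the maximum diverges. We show that the minimum over origins converges in law, with no centering or scaling, and that both normalizations have the same limit. We also find the distribution function, up to constant factors, at every sample size. It has a phase transition at $c_*\approx1.3069$, where it is of order $1/\log n$. The upper tail of the limit is $\exp\{-(3/2+o(1))c^2\}$.

## 1 Introduction

Anderson and Darling (1952) proposed dividing the empirical process by its standard deviation before taking a supremum. For iid uniform variables $U_1,\dots,U_n$ on $[0,1)$ with order statistics $U_{(i)}$, there are two usual ways to do this, one Studentized and one standardized:
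$$
M_{i,j}=\frac{j-i-n(U_{(j)}-U_{(i)})}{\sqrt{(j-i)(1-\frac{j-i}{n})}},\qquad
\tilde M_{i,j}=\frac{j-i-n(U_{(j)}-U_{(i)})}{\sqrt{n(U_{(j)}-U_{(i)})(1-U_{(j)}+U_{(i)})}}.
$$
With the origin $i$ fixed, the maximum over $j$ grows like $\sqrt{2\log\log n}$ (Eicker, 1979; Jaeschke, 1979). Ying and Zhou (2019) maximized over $i$ as well and found that the normalizations then separate: $\max|M_{i,j}|=\log n+O_P(1)$, whereas $\max|\tilde M_{i,j}|$ has order $\sqrt n$. Their scan is the Eicker–Jaeschke statistic at the origin where the fit looks worst. We ask what happens at the origin where it looks best.

The question is most natural on the circle, which has no preferred origin. Set $U_{(i+n)}=U_{(i)}+1$ and
$$
\Theta_n=\min_{1\le i\le n}\ \max_{i<j<i+n}|M_{i,j}|,\qquad
\tilde\Theta_n=\min_{1\le i\le n}\ \max_{i<j<i+n}|\tilde M_{i,j}|.
$$
We prove that these statistics have a common nondegenerate limit, and we describe both of its tails.

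### 1.1 Related work: point processes

Minimizing over the origin is a classical way to make a test rotation invariant. It turns the Cramér–von Mises statistic into that of Watson (1961), and Kolmogorov's statistic into half that of Kuiper (1960). Both are continuous functionals of the empirical process, so Donsker's theorem gives their limits.

This argument is unavailable for variance-weighted statistics, where short intervals can determine the answer. See Kabluchko and Wang (2014), and also Köhne and Mies (2025), whose invariance principle for critically weighted scans holds only beyond a threshold. We know of no earlier study of $\Theta_n$ or $\tilde\Theta_n$.

### 1.2 Related work: slow points

Kahane (1974) proved that Brownian motion has *slow points*, at which $|W_{t+h}-W_t|=O(\sqrt{|h|})$. The best constant for $h>0$ is $1$ (Davis, 1983; Greenwood and Perkins, 1983). Perkins (1983) computed Hausdorff dimensions and treated two-sided slow points, whose threshold is the constant $c_*$ below. Critical one-sided cases were studied by Davis and Perkins (1985) and Bass and Burdzy (1996), and fractional Brownian motion by Khoshnevisan and Lee (2026).

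For random walks, Breiman (1967) and Greenwood and Perkins (1983) studied confinement by a square-root boundary from a given starting time. Our origin is selected from the data, and its quality depends on both sides of it, so restarting the walk at exit times does not locate it. The closest finite-sample result we know is the order $1/\log n$ for the probability that a random walk has a point of increase (Peres, 1996).

### 1.3 Content

Section 2 contains the three theorems and Section 3 their proofs.

## 2 Main results

Let $\mathbb T=\mathbb R/\mathbb Z$, let $\|h\|$ be the distance from $h$ to $\mathbb Z$, and put $w(h)=\sqrt{\|h\|(1-\|h\|)}$. For continuous $f$ on $\mathbb T$ define
$$
\Lambda(f,t)=\sup_{s\ne t}\frac{|f(s)-f(t)|}{w(s-t)},\qquad \Theta(f)=\min_{t\in\mathbb T}\Lambda(f,t).
$$
The minimum is attained and is lower semicontinuous in $f$, because $\Lambda$ is jointly lower semicontinuous. Let $B$ be a Brownian bridge, viewed as a function on $\mathbb T$, and write $\Theta=\Theta(B)$.

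### 2.1 The limiting distribution

Let $\beta_n(t)=\sqrt n\,(F_n(t)-t)$, where $F_n$ is the empirical distribution function.

**Theorem 1.** *We have $\Theta<\infty$ almost surely, and*
$$
(\beta_n,\Theta_n,\tilde\Theta_n)\ \Longrightarrow\ (B,\Theta,\Theta).
$$
*In particular, $\Theta_n-\tilde\Theta_n\to0$ in probability.*

*Remark 1.* The functional $\Theta(\cdot)$ is infinite on a dense set, so the continuous mapping theorem does not apply. The minimizing origin has to control intervals containing only a few observations, where the Gaussian approximation fails and $M_{i,j}$ differs from $\tilde M_{i,j}$. The theorem shows that these constraints leave no trace in the limit.

### 2.2 The lower tail

For $c>0$ let $\lambda=\lambda(c)$ be the smallest eigenvalue of
$$
\psi''-y\psi'+2\lambda\psi=0,\qquad \psi(\pm c)=0.
$$
The eigenfunction $\psi(y)={}_1F_1(-\lambda;\frac12;\frac{y^2}2)$ is positive on $(-c,c)$. By Sturm–Liouville theory, $\lambda$ is smooth and $\lambda'<0$. Define $c_*$ by $\lambda(c_*)=1/2$. Explicitly,
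$$
c_*\int_0^{c_*}e^{y^2/2}\,dy=e^{c_*^2/2},\qquad c_*\approx1.3069.
$$
Finally, set
$$
\pi_n(c)=\Big(\int_1^n x^{2\lambda(c)-2}\,dx\Big)^{-1}.
$$

**Theorem 2.** *For each compact $\mathcal I\subset(0,\infty)$ there is $C$ such that, for all $n\ge2$ and $c\in\mathcal I$,*
$$
C^{-1}\pi_n(c)\le \mathbb P(\Theta_n\vee\tilde\Theta_n\le c)\le \mathbb P(\Theta_n\wedge\tilde\Theta_n\le c)\le C\pi_n(c).\tag{1}
$$
*Moreover, $\mathbb P(\Theta\le c)\asymp(c-c_*)_+$ on $\mathcal I$.*

*Remark 2.* The probabilities in (1) have order $n^{1-2\lambda(c)}$ for $c<c_*$, order $1/\log n$ at $c_*$, and order one above $c_*$. The bound is uniform through the transition. It gives $\Theta>c_*$ almost surely, in line with the one-sided result of Bass and Burdzy (1996). We do not settle whether $\Theta$ has atoms above $c_*$.

### 2.3 The upper tail

**Theorem 3.** *Every absolutely continuous $f$ on $\mathbb T$ satisfies*
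$$
3\,\Theta(f)^2\le\int_{\mathbb T}f'(t)^2\,dt,\tag{2}
$$
*with equality for $f(t)=\|t\|$. Moreover,*
$$
\lim_{c\to\infty}c^{-2}\log\mathbb P(\Theta>c)=-\tfrac32.\tag{3}
$$

## 3 Proofs of Main Results

Good origins behave like survivors in a branching process, although there is no exact branching structure. We borrow three ideas from that setting and from percolation: a surviving population must grow, the second moment bound is sharp (Lyons, 1992), and one can condition on a single line of descent (Lyons, Pemantle and Peres, 1995). Our margin estimates play the role of the separation lemmas of Kesten (1987).

### 3.1 Preliminaries

Enlarge $\mathcal I$ so that it contains $c_*$. Constants depend only on $\mathcal I$ unless a subscript indicates otherwise. Put $\alpha=2\lambda-1$. We use repeatedly that $w$ is strictly concave on $[0,1]$, that $w^2$ is $1$-Lipschitz, and that $\|h\|/2\le w(h)^2\le\|h\|$.

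Let $W$ be two-sided Brownian motion. Let $S$ be the two-sided walk with steps $1-Y_k$, where the $Y_k$ are iid standard exponential. The letter $X$ stands for either process, with integer times for $S$, and $g_t$ is the density of $X_t$.

Relabel the sample cyclically so that $U_{(0)}=U_1$. Then $\hat S_k=k-n(U_{(k)}-U_{(0)})$ is $n$-periodic, and on $[0,n]$ it has the law of $S$ given $S_n=0$. Put
$$
w_n(k)=\sqrt n\,w(k/n),\qquad b_n(k)=\frac{c\,w_n(k)^2}{w_n(k)+c}\in[\,cw_n(k)-c^2,\ cw_n(k)\,].
$$
With $k=j-i$ and $x=\hat S_j-\hat S_i$, we have $M_{i,j}=x/w_n(k)$ and $\tilde M_{i,j}=x/w_n(k-x)$. The squared denominators differ by at most $|x|$. Hence
$$
|M_{i,j}|\wedge|\tilde M_{i,j}|\le c\ \Longrightarrow\ |x|\le cw_n(k)+c^2,\tag{4}
$$
$$
|x|\le b_n(k)\ \Longrightarrow\ |M_{i,j}|\vee|\tilde M_{i,j}|\le c.\tag{5}
$$

We use three classical facts.

* Almost surely, $\{t:\Lambda(B,t)<\infty\}$ is dense in $\mathbb T$. This is Kahane's theorem, transferred to $B$ by local absolute continuity.
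* One can couple $S$ and $W$ so that $\sup_{|t|\le m}|S_{\lfloor t\rfloor}-W_t|\le C\log m$ outside an event of probability $C/m$ (Komlós, Major and Tusnády, 1976).
* The formula for crossing a linear boundary gives
$$
\mathbb P\big(W_u\le a\sqrt r+Ku/\sqrt r\ \text{ for }0\le u\le r\big)\le C_Ka.\tag{6}
$$

The first lemma is a uniform form of estimates going back to Breiman (1967) and Shepp (1967).

**Lemma 1.** *There are $\delta,\kappa,d_0>0$ with the following property. Let $d\ge d_0$ and $N\ge2d$, and suppose that*
$$
|f(t)/\sqrt t-c|\le\delta\{(d/t)^{1/4}+(t/N)^{1/4}\},\qquad d\le t\le N.
$$
*Let $F=\{|X_t|\le f(t)\text{ for }d\le t\le N\}$. Then $\mathbb P(F\mid X_d=x)\le C(d/N)^\lambda$ for all $x$. For $|x|\le c\sqrt d/2$,*
$$
\mathbb P\big(F,\ |X_N|\le(c-\kappa)\sqrt N\ \big|\ X_d=x\big)\ge C^{-1}(d/N)^\lambda.
$$

*Proof.* The function $\phi=\psi1_{[-c,c]}$ is Lipschitz, and $\phi(y)\asymp(c-|y|)_+$. Choose $d=t_0<\dots<t_m=N$ with successive ratios in $[2,4]$, and put
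$$
\varepsilon_l=2\delta\{(d/t_l)^{1/4}+(t_l/N)^{1/4}\}+t_l^{-1/4}.
$$
The sum $\varepsilon=\sum_l\varepsilon_l$ can be made as small as we wish by the choice of $\delta$ and $d_0$.

Start $X$ from $y\sqrt{t_l}$ at time $t_l$. Outside an event of probability $\varepsilon_l$, it stays within $t_l^{1/4}$ of a coupled Brownian motion until $t_{l+1}$. Confinement of $X$ on this block is then sandwiched between confinement of the Brownian motion by $(c-\varepsilon_l)\sqrt t$ and by $(c+\varepsilon_l)\sqrt t$. By (6), its probability is at most $C(\phi(y)+\varepsilon_l)$.

Next, stop the martingale $t^\lambda\psi(W_t/\sqrt t)$ at either of these boundaries. On them $\psi=O(\varepsilon_l)$, and inside them $\psi-\phi=O(\varepsilon_l)$. Therefore
$$
\mathbb E\big[t_{l+1}^\lambda\phi(X_{t_{l+1}}/\sqrt{t_{l+1}});\ X\text{ confined on the block}\big]=t_l^\lambda\{\phi(y)+O(\varepsilon_l)\}.
$$

Let $F_l$ be confinement up to $t_l$. Put $z_l=(t_l/d)^\lambda\mathbb P(F_l)$ and $a_l=(t_l/d)^\lambda\mathbb E[\phi(X_{t_l}/\sqrt{t_l});F_l]$. We have shown that
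$$
|a_{l+1}-a_l|\le C\varepsilon_lz_l,\qquad z_{l+1}\le Ca_l+C\varepsilon_lz_l.
$$
Thus $\max z_l\le C+C\varepsilon\max z_l$, which gives $\max z_l\le C$ and $|a_m-a_0|\le C\varepsilon$. If $|x|\le c\sqrt d/2$, then $a_0$, and hence $a_m$, is bounded below. The event $|X_N|>(c-\kappa)\sqrt N$ contributes at most $C\kappa$ to $a_m$, so a small $\kappa$ gives the lower bound. ∎

Fix $K\ge1$ and apply the lemma from a large multiple of $d$ onward. For $d,N\ge1$ we obtain
$$
\mathbb P\big(|X_t|\le c\sqrt t+K\sqrt d\text{ on }[0,N]\big)\le C_K(d/N)^\lambda,\tag{7}
$$
and, when $N\ge C_Kd$,
$$
\mathbb P\big(|W_t|\le c\sqrt t+K\sqrt d\text{ on }[0,N],\ |W_N|\le(c-\kappa)\sqrt N\big)\ge C_K^{-1}(d/N)^\lambda.\tag{8}
$$

For integers $|i|\le r$, let $G_i$ be the event that $|S_j-S_i|\le b_n(j-i)$ for all $|j|\le2r$, with $\frac\kappa2\sqrt r$ to spare at $j=\pm2r$. Let $G(r)=\bigcup_{|i|\le r}G_i$.

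**Lemma 2.** *There are $r_0$ and $\varepsilon_0\in(0,1/8)$ such that $\mathbb P(G(r))\ge C^{-1}\pi_r(c)$ for $r_0\le r\le\varepsilon_0n$.*

*Proof.* We have $|b_n(k)/\sqrt k-c|\le c^2/\sqrt k+ck/n$. So Lemma 1 applies on each side of $i$, with $d$ a large constant and $\varepsilon_0$ small. Forcing the first $d$ steps to be small costs a constant factor. Hence $\mathbb P(G_i)\asymp r^{-2\lambda}$.

Now let $j-i=d\ge2$ and $h=\lfloor d/2\rfloor$. On $G_i\cap G_j$, the four independent pieces of length $h$ adjacent to $i$ and $j$ are confined. This has probability at most $Cd^{-4\lambda}$. If $d\le r$, the pieces running outward from $i-h$ and $j+h$ also stay within $c\sqrt u+2c\sqrt d$ for $u\le r/2$. By (7), this contributes a factor $C(d/r)^{2\lambda}$. In either case $\mathbb P(G_i\cap G_j)\le C(dr)^{-2\lambda}$.

The second moment inequality now gives
$$
\mathbb P(G(r))\ge \frac{r^{1-2\lambda}}{C\sum_{d=1}^{2r}d^{-2\lambda}}\ge C^{-1}\pi_r(c).\qquad∎
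$$

The next lemma inserts a prescribed piece of path into a bridge. The *chord* over an interval is the linear interpolation of the path between its endpoints.

**Lemma 3.** *Fix $K\ge1$. Let $0<a<b<N$, with all three gaps at least $N/K$, and let $|y|,|z|\le K\sqrt N$. Let $A$ be an event determined by the increments on $[a,b]$, on which $|X_b-X_a|\le K\sqrt N$. If $N\ge C_K$, then given $X_N=z$, the following hold together with probability at least $\mathbb P(A)/C_K$: the event $A$ occurs, $|X_a-y|\le\sqrt N/K$, and $X$ stays within $\sqrt N/K$ of its chords over $[0,a]$ and $[b,N]$.*

*Proof.* With $\Delta=X_b-X_a$, the probability equals
$$
\frac1{g_N(z)}\,\mathbb E\Big[1_A\int_{|x-y|\le\sqrt N/K}g_a(x)\,g_{N-b}(z-x-\Delta)\,\chi(x,\Delta)\,dx\Big],
$$
where $\chi$ is the probability that the two bridges stay near their chords. All three densities have order $N^{-1/2}$, by the local limit theorem.

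A Brownian bridge minus its chord does not depend on its endpoints. Given $S_m=x$, the walk minus its chord is $1-x/m$ times a copy of $\hat S$ of length $m$. Donsker's theorem therefore bounds $\chi$ below. ∎

We end with a first moment bound. Put $\sigma=1+\max_{\mathcal I}c^2$. Call $t$ *slow on* an interval $J$ if
$$
|X_s-X_t|\le c\sqrt{|s-t|}+\sigma\qquad\text{for all }s\in J.
$$
Let $A(x,r)$ be the event that some $t\in[x-r,x+r]$ is slow on $[x-2r,x+2r]$. Denote its probability by $p(r)$ for $W$ and by $p^S(r)$ for $S$. By Brownian scaling, $p$ is nonincreasing.

Any $m\le n/2$ consecutive increments of $\hat S$ have density at most $\sup g_{n-m}/g_n(0)\le C$ with respect to those of $S$. The same holds for $B$ and $W$ on half the circle. Covering the circle with boundedly many windows and using (4), we get, for $n\ge16$,
$$
\mathbb P(\Theta_n\wedge\tilde\Theta_n\le c)\le Cp^S(\lfloor n/8\rfloor),\qquad \mathbb P(\Theta\le c)\le C\inf_Rp(R).\tag{9}
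$$

For $r\ge1$ and $R\ge6r$, put $X_u^\pm=X_{x\pm(2r+u)}-X_{x\pm2r}$ and $f_r(u)=c\sqrt u+(4c+2\sigma)\sqrt r$. If some $t\in[x-r,x+r]$ is slow on $[t-R,t+R]$, the triangle inequality shows that
$$
Q_x=A(x,r)\cap\{|X_u^+|\vee|X_u^-|\le f_r(u)\text{ for }0\le u\le R/2\}
$$
occurs. Its three conditions concern disjoint increments, so (7) gives
$$
\mathbb P(Q_x)\le Cp(r)(r/R)^{2\lambda},\qquad p(R)\le Cp(r)(R/r)^{-\alpha}.\tag{10}
$$
The same bounds hold with $p^S$. For $c<c_*$ we have $\alpha>0$, so (9) and (10) imply that $\Theta\ge c_*$ almost surely.

### 3.2 Proof of Theorem 1

Finiteness of $\Theta$ follows from Kahane's theorem, and one inequality follows from semicontinuity. For the other, we show that a single slow point forces a fine grid to contain many candidate locations. Each candidate has a fixed chance of containing a good sample point, and well-separated candidates are nearly independent.

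**Step 1: Semicontinuity.** Work on a space where $\beta_n\to B$ uniformly almost surely. Along a subsequence, the minimizing origins converge to some $t$. Given $s\ne t$, choose sample points tending to $s$. The corresponding $M_{i,j}$ and $\tilde M_{i,j}$ both tend to $(B(s)-B(t))/w(s-t)$. Hence
$$
\liminf_n\ \Theta_n\wedge\tilde\Theta_n\ge\Theta\quad\text{a.s.}\tag{11}
$$
It remains to prove that, for $c_*\le c<c'$,
$$
\liminf_n\mathbb P(\Theta_n\vee\tilde\Theta_n\le c')\ge\mathbb P(\Theta\le c).\tag{12}
$$
Indeed, (12) and $\Theta\ge c_*$ give $\limsup_n\mathbb E\arctan(\Theta_n\vee\tilde\Theta_n)\le\mathbb E\arctan\Theta$. With (11), this forces both statistics to converge to $\Theta$ in probability.

**Step 2: There are many candidates.** Divide $\mathbb T$ into $N=2^m\ge4$ equal closed cells. Given a function $V$ on the grid of endpoints, call a cell a *candidate* if there are a point $t$ in it and $y\in\mathbb R$ with
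$$
|V(s)-y|\le c\,w(s-t)\quad\text{for every grid point }s.\tag{13}
$$
Let $\mathcal F_m$ be generated by the values of $B$ on the grid, and let $Z_m$ be the number of candidates for these values.

If $\Lambda(B,t)\le c$, then a cell containing $t$ is a candidate, and on it $B$ stays within $2c/\sqrt N$ of its chord. Given $\mathcal F_m$, the deviations from the chords are independent Brownian bridges. Consequently
$$
\mathbb P(\Theta>c\mid\mathcal F_m)\ge\mathbb P(\sup|B|>2c)^{Z_m}.
$$
By Lévy's zero–one law, the left side tends to $0$ on $\{\Theta\le c\}$. Therefore
$$
Z_m\to\infty\quad\text{a.s. on }\{\Theta\le c\}.\tag{14}
$$

**Step 3: From a candidate to a good origin.** Let $B_n(k/n)=\hat S_k/\sqrt n$, interpolated linearly. Round the grid down to multiples of $1/n$, and let $V_n$ list the values of $B_n$ there. Fix $m$ and condition on $V_n=v_n$, where $v_n\to V$. The pieces of $\hat S$ over the cells are then independent bridges of $S$.

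Put $\varepsilon=(c'-c)/4$, and take a candidate $J$ for $V$, with $(t,y)$ as in (13). If $t$ is within $\zeta/N$ of an endpoint of $J$, move it inward to distance $\zeta/N$. This preserves (13) at that endpoint. At every other grid point, $w(s-t)\ge1/(2\sqrt N)$, and $w(s-t)$ changes by at most $\sqrt{\zeta/N}$. So for small $\zeta=\zeta(c,c')$, (13) now holds with $c+\varepsilon$.

Take $\theta=\theta(c,c')$ much smaller than $\zeta$, and put $r=\lfloor\theta n/N\rfloor$. Let $H_J$ be the event that:

* $G(r)$, with $c+2\varepsilon$ in place of $c$, occurs in the window $\lfloor nt\rfloor+[-2r,2r]$;
* $|B_n-y|\le\sqrt{\theta/N}$ at the left end of the window;
* $B_n$ stays within $\frac\varepsilon2\sqrt{\theta/N}$ of its chords over the two remaining parts of $J$.

Since $\pi_r(c+2\varepsilon)\ge1-2\lambda(c+2\varepsilon)>0$, Lemmas 2 and 3 bound the conditional probability of $H_J$ below for large $n$. The bound depends only on $c$ and $c'$.

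Let $H_{J,l}$ be the event that $B_n$ stays within $\frac\varepsilon2\sqrt{\zeta l/N}$ of its chord on each cell at cyclic distance $l\ge1$ from $J$. We claim that, for large $n$,
$$
H_J\cap\bigcap_{l\ge1}H_{J,l}\subset\{\Theta_n\vee\tilde\Theta_n\le c'\}.\tag{15}
$$

Let $\tau=i/n$ be an origin supplied by $G(r)$. Inside the window, (5) applies directly. Both $|B_n(\tau)-y|$ and $\sup_s|w(s-\tau)-w(s-t)|$ are $O(\sqrt{\theta/N})$, while $w(s-t)\ge\sqrt{\zeta/(2N)}$ on the grid. Hence, for small $\theta$ and large $n$,
$$
|B_n(s)-B_n(\tau)|\le(c+2\varepsilon)\,w(s-\tau)
$$
at all grid points. This also holds at the two ends of the window. By concavity of $w$, it holds along all the chords outside the window. The allowed deviations from these chords are at most $\varepsilon w(s-\tau)$. Finally, $\varepsilon w_n(j-i)\ge c'^2$ outside the window for large $n$, so (5) with $c'$ proves (15).

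**Step 4: Combining the candidates.** Suppose $V$ has at least $L(4D+1)$ candidates. Choose $L$ of them at mutual distances greater than $2D$ cells. The events $H_J\cap\bigcap_{l\le D}H_{J,l}$ are then conditionally independent.

Put $e_l=\mathbb P(\sup|B|\ge\frac\varepsilon2\sqrt{\zeta l})$. These numbers are summable and less than one, so $\prod_l(1-e_l)^2>0$. As $n\to\infty$, the deviations from the chords converge to Brownian bridges. Thus each of the $L$ events has probability at least $\rho-o(1)$, where $\rho=\rho(c,c')>0$. A union bound handles $l>D$.

Since $V_n$ converges in law to the grid values of $B$, Skorokhod's representation and Fatou's lemma give
$$
\liminf_n\mathbb P(\Theta_n\vee\tilde\Theta_n\le c')\ge\mathbb P\{Z_m\ge L(4D+1)\}-(1-\rho)^L-2L\sum_{l>D}e_l.
$$
Let $m\to\infty$ using (14), then $D\to\infty$, and then $L\to\infty$. This proves (12). ∎

### 3.3 Proof of Theorem 2

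It suffices to prove (1) for large $n$, since nearly equal spacings have positive probability. The assertion about $\Theta$ then follows from Theorem 1, because $\pi_n(c)\to(1-2\lambda(c))_+$ and $\lambda'<0$.

#### 3.3.1 Lower bound

Take $r=\lfloor\varepsilon_0n\rfloor$, and let $[a,b]$ be the window of length $4r$ centered at $\lfloor n/2\rfloor$. Apply Lemma 3 with $N=n$, $y=z=0$, and the event $G(r)$ in this window. The resulting event has probability at least $\pi_r(c)/C_K\ge\pi_n(c)/C_K$.

Let $i$ be an origin that it supplies. Since $w_n(i)\ge w_n(i-a)$, we have
$$
|\hat S_j-\hat S_i|\le cw_n(j-i)-\tfrac\kappa2\sqrt r+\sqrt n/K\qquad\text{for }j=b,\ n,\ n+a.
$$
By concavity, the same holds on all of $[b,n+a]$ after adding another $\sqrt n/K$. For a large constant $K$ and large $n$, the resulting bound is at most $b_n(j-i)$. Now apply (5).

#### 3.3.2 Upper bound

The main estimate is
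$$
p(r)\le C\big(1/\log r+|\alpha|\big),\qquad r\ge2,\ c\ge c_*.\tag{16}
$$
We first show that it suffices. Strong approximation and Brownian scaling give $p^S(r)\le p(\sqrt r)+C/r$ for large $r$, so $p^S$ also satisfies (16). With (9), this proves (1) for $c\ge c_*$.

For $c<c_*$, monotonicity in $c$ gives $p^S(r)\le C/\log r$. Put $r=\lceil e^{1/\alpha}\rceil$ and $R=\lfloor n/8\rfloor$. If $R<6r$, then $\pi_n(c)\asymp1/\log n$ and we are done. Otherwise (10) gives $p^S(R)\le C\alpha n^{-\alpha}\le C\pi_n(c)$.

To prove (16), we find $K_1$ such that, for positive integers $k$,
$$
k|\alpha|\le1\ \text{ and }\ k\,p(4^k)\ge K_1\quad\Longrightarrow\quad p(4^k)\le\tfrac12p(2^k).\tag{17}
$$
Then $x_k=kp(2^k)$ satisfies $x_{2k}\le\max(2K_1,x_k)$ whenever $k|\alpha|\le1$. So $x_k$ is bounded along powers of two in this range, and (16) follows because $p$ is monotone.

Assume the hypotheses of (17), and note that $k\ge K_1$ is large. Put $r=2^k$, $R=4^k$ and $T=R/2$. We will show that one slow point is usually accompanied by many others. The probability of having one is then much smaller than their expected number.

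**Step 1: Margins at the ends of a window.** Let $A^\eta(x,\rho)$ be the event that some $t$ as in the definition of $A(x,\rho)$ also satisfies
$$
|W_e-W_t|\le c\sqrt{|e-t|}-\eta\sqrt\rho\qquad\text{at both }e=x\pm2\rho.
$$
Write $q(\rho)$ for its probability.

On $A(0,2\rho)$, for one of $x=\pm\rho$, some $t\in[x-\rho,x+\rho]$ is slow on $[x-3\rho,x+3\rho]$. Suppose $t$ lacks the margin at an end $e$. Then the outward increments from $e$, taken with a suitable sign, stay below $\eta\sqrt\rho+\sigma+cu/(2\sqrt\rho)$ for $u\le\rho$. These increments are independent of $A(x,\rho)$. Summing (6) over ends and signs gives
$$
p(2\rho)\le2q(\rho)+C(\eta+\rho^{-1/2})\,p(\rho).
$$
Fix $\eta<1$ so that the last coefficient is at most $1/4$ for large $\rho$. Then $p(2\rho)\ge p(\rho)/2$ implies $q(\rho)\ge p(2\rho)/4$. Since $p$ is monotone and $p(R)\ge1/k$, it follows that
$$
q(\rho)\ge p(R)/4\quad\text{for all but at most }\log_2k\text{ powers of two }\rho\in[r,R/2].\tag{18}
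$$

**Step 2: Margins along the conditioned path.** Fix $x$ and write $\mathbb Q=\mathbb P(\cdot\mid Q_x)$. For small $\gamma>0$ and $r/\gamma^2\le v\le T/8$, let
$$
D_v=\{|W_u^+|\vee|W_u^-|\le c\sqrt u-\gamma\sqrt v\ \text{ for }v\le u\le T/4\}.
$$
Suppose $W^+$ is confined by $f_r$ up to $T$ but violates this condition in $[s,2s]$, where $s=2^jv\le T/4$. Three things must happen in turn.

* It is confined up to $s$. By (7), this has probability at most $C(r/s)^\lambda$.
* At the first violation in $[s,2s]$ it is within $C\gamma\sqrt v$ of the boundary, and it stays confined for a further time $s$. By (6), this has probability at most $C\gamma2^{-j/2}$.
* It is confined on $[3s,T]$. By (7), this has probability at most $C(s/T)^\lambda$.

Multiply these bounds using the strong Markov property, sum over $j$, and divide by (8). The same argument applies to $W^-$. We obtain
$$
\mathbb Q(D_v^{\mathsf c})\le C\gamma.\tag{19}
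$$

**Step 3: A new slow point at scale $v$.** Move the origin to $x+2r$, so that $W_0=0$ and $W_u=W_u^+$ for $u\ge0$. Let $\theta\le\gamma$ be a small power of two depending on $\gamma$. Put $v_0=\theta v/16$ and $\rho=\theta^3v$, and assume $\rho\ge r$. Let $H_v$ be the event that:

* $|W_{v_0}|\le(c-\kappa)\sqrt{v_0}$ and $|W_{\theta v-2\rho}|\le\sqrt\rho$;
* $A^\eta(\theta v,\rho)$ occurs;
* $W$ stays within $\eta\sqrt\rho$ of its chords over $[v_0,\theta v-2\rho]$ and $[\theta v+2\rho,v]$.

On $H_v$ we have $|W|\le C\sqrt\rho=C\theta^{3/2}\sqrt v$ throughout the window $[\theta v-2\rho,\theta v+2\rho]$.

We claim that, on $Q_x\cap D_v\cap H_v$, the point $t$ supplied by $A^\eta(\theta v,\rho)$ is slow on $[-T/4,T/4]$. For $-v-4r\le s\le v_0$,
$$
|W_s|\le c\sqrt{|s|}+C\sqrt r,\qquad \sqrt{t-s}\ge\sqrt{|s|}+\theta\sqrt v/C.
$$
For $v\le s\le T/4$ and for $-T/4\le s\le-v-4r$,
$$
|W_s|\le c\sqrt{|s|}-\gamma\sqrt v+C\sqrt r,\qquad \sqrt{|s-t|}\ge\sqrt{|s|}-2\theta\sqrt v.
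$$
In both ranges, a small $\theta$ gives $|W_s-W_t|\le c\sqrt{|s-t|}-\sqrt\rho$. The two chords therefore have margin at least $\eta\sqrt\rho$ at their endpoints, and hence everywhere by concavity. This proves the claim. The same concavity argument, centered at the origin, gives $|W_u|\le f_r(u)$ on $[v_0,v]$ whenever $H_v$ holds and $|W_v|\le(c-\gamma)\sqrt v$.

Let $\mathcal G_v$ be generated by $(W_s)_{s\notin(0,v)}$. Under $\mathbb Q$, given $\mathcal G_v$, the path on $[0,v]$ is a Brownian bridge to $z=W_v$, conditioned on confinement by $f_r$. Keeping only the constraint on $[0,v_0]$ and using (7), we get
$$
g_v(z)\,\mathbb P(\text{confined on }[0,v]\mid W_v=z)\le C(r/v_0)^\lambda v^{-1/2}.
$$
For $|z|\le(c-\gamma)\sqrt v$, apply (8) on $[0,v_0]$ and Lemma 3 on $[v_0,v]$ to get
$$
g_v(z)\,\mathbb P(H_v,\text{ confined on }[0,v]\mid W_v=z)\ge C_\gamma^{-1}(r/v_0)^\lambda v^{-1/2}q(\rho).
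$$
Dividing these bounds gives
$$
\mathbb Q(H_v\mid\mathcal G_v)\ge q(\theta^3v)/C_\gamma\quad\text{on }D_v.\tag{20}
$$

**Step 4: Counting.** By (18), we can choose a deterministic set $\Gamma$ of at least $k/C_\gamma$ powers of two in $[\theta^{-3}r,T/8]$, with successive ratios at least $16/\theta$, on which $q(\theta^3v)\ge p(R)/4$.

Reveal the fields $\mathcal G_v$, $v\in\Gamma$, in decreasing order of $v$. The event $D_v$ is known at stage $v$, and $H_v$ is known at the next stage. By (20) and successive conditioning,
$$
\mathbb E_{\mathbb Q}\exp\Big\{\frac{p(R)}{C_\gamma}\sum_{v\in\Gamma}1_{D_v}-\sum_{v\in\Gamma}1_{D_v\cap H_v}\Big\}\le1.\tag{21}
$$

Return to the original coordinates. Let $Z$ count the intervals $[y-r,y+r]$, with $y\in2r\mathbb Z$ and $|y|\le2R$, that contain a point $t$ slow on $[t-T/8,t+T/8]$. Since $(R/r)^{-\alpha}\le2$, (10) gives $\mathbb EZ\le Cp(r)$.

For $|x|\le R$, the points found in Step 3 lie in distinct intervals of this family. Thus $Z\ge\sum_{v\in\Gamma}1_{D_v\cap H_v}$ on $Q_x$. By (19), at least half of the $D_v$ occur, except with $\mathbb Q$-probability $C\gamma$. Hence (21) gives, for any $L\ge1$,
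$$
\mathbb Q(Z<L)\le C\gamma+\exp\{L-kp(R)/C_\gamma\}.
$$

The event $A(0,R)$ implies $Q_x$ for some $x\in2r\mathbb Z$ with $|x|\le R$. Using (10) once more,
$$
p(R)\le\mathbb P(Z\ge L)+\sum_x\mathbb P(Q_x,\ Z<L)\le Cp(r)\big\{L^{-1}+\gamma+e^{L-K_1/C_\gamma}\big\}.
$$
Choose $L$ large, then $\gamma$ small, and then $K_1$ large. This proves (17) and the theorem. ∎

### 3.4 Proof of Theorem 3

#### 3.4.1 Proof of (2)

We may assume $f'\in L^2$. By Cauchy–Schwarz, $|f(s)-f(t)|/w(s-t)$ then extends continuously by zero to the diagonal. In particular, $\Lambda(f,\cdot)$ is continuous and the supremum defining it is attained. By scaling, we may assume $\Theta(f)=1$.

Put $d\mu=(1+f'^2)\,dt$. Suppose $s\neq t$ and $|f(s)-f(t)|\ge w(s-t)$. Each of the two arcs $J$ joining $s$ to $t$ then has $\int_Jf'^2\ge1-|J|$, that is,
$$
\mu(J)\ge1.\tag{22}
$$
The sets
$$
A^\pm=\{t:\ \pm(f(s)-f(t))\ge w(s-t)\text{ for some }s\ne t\}
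$$
are nonempty and cover $\mathbb T$. We show that each complement has $\mu$-measure at least $2$. As the complements are disjoint, this gives $1+\int f'^2\ge4$.

Call $(t,s)$ *optimal* if $s\ne t$ and $s$ maximizes $f(\cdot)-w(\cdot-t)$. Every $t\in A^+$ is the first member of an optimal pair. Optimal pairs satisfy (22), so they stay away from the diagonal and form a compact set.

Optimal pairs do not cross, just as in transport with a concave cost (McCann, 1999). Indeed, two crossing pairs can be labeled so that $t_1<t_2<s_1<s_2<t_1+1$. Adding their optimality inequalities gives
$$
w(s_1-t_1)+w(s_2-t_2)\le w(s_2-t_1)+w(s_1-t_2),
$$
which contradicts strict concavity.

Fix one optimal pair. In each of the two closed arcs it determines, choose a shortest subarc whose endpoints form an optimal pair. If the interior of this subarc met $A^+$, noncrossing would produce a shorter one. So two disjoint open arcs avoid $A^+$, and each satisfies (22). The same argument for $-f$ handles $A^-$.

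Finally, let $f(t)=\|t\|$. Every $t$ is at a distance $h\in[1/4,1/2]$ from either $0$ or $1/2$. Hence $\Lambda(f,t)\ge h/w(h)\ge3^{-1/2}$, and equality holds in (2). ∎

#### 3.4.2 Proof of (3)

**Step 1: Upper bound.** Let $\mathcal K=\{f:f(0)=0,\ \int_{\mathbb T}f'^2\le1\}$ be the Cameron–Martin unit ball of $B$, and fix $a>3^{-1/2}$. We claim that there is $m$ such that every $f\in\mathcal K$ satisfies $\Lambda(f,\cdot)\le a$ throughout some dyadic cell of length $2^{-m}$.

Suppose instead that $f_m$ is a counterexample for each $m$. Along a subsequence, $f_m\to f\in\mathcal K$ uniformly and $f_m'^2\,dt\to\nu$ weakly. By (2) and continuity of $\Lambda(f,\cdot)$, there is $t$ with $\Lambda(f,t)<a$ and $\nu(\{t\})=0$. Choose $\delta<1/4$ with $\nu([t-2\delta,t+2\delta])<1/8$, and choose $t_m\to t$ with $\Lambda(f_m,t_m)>a$.

For $\|h\|\le\delta$ and large $m$, Cauchy–Schwarz bounds $|f_m(t_m+h)-f_m(t_m)|/w(h)$ by $1/2$. For $\|h\|\ge\delta$, these ratios converge uniformly to those of $f$ at $t$. Thus $\limsup\Lambda(f_m,t_m)<a$, a contradiction.

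Let $\mathcal A$ be the closed set of paths $g$ such that each of the $2^m$ cells contains a point with $\Lambda(g,t)\le K$. By Kahane's theorem, $\mathbb P(B\in\mathcal A)\ge1/2$ for large $K$. The claim and subadditivity of $\Lambda(\cdot,t)$ give $\Theta(\cdot)\le K+au$ on $\mathcal A+u\mathcal K$. The Gaussian isoperimetric inequality (Borell, 1975) now yields
$$
\mathbb P(\Theta>K+au)\le\mathbb P(B\notin\mathcal A+u\mathcal K)\le e^{-u^2/2}.
$$
Let $u\to\infty$ and then $a\downarrow3^{-1/2}$.

**Step 2: Lower bound.** The set $\{f:\Theta(f)>1\}$ is open, and it contains $t\mapsto b\|t\|$ for every $b>\sqrt3$. Schilder's lower bound for the Brownian bridge gives $\liminf_{c\to\infty}c^{-2}\log\mathbb P(\Theta(B/c)>1)\ge-b^2/2$. Let $b\downarrow\sqrt3$. ∎
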